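# Recovering a Single Information-Transfer Delay under Memoryless Observation Noise of Unknown Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction delays are often estimated from the peak of a lagged transfer entropy. Wibral and colleagues proved that a single delay is a maximizer when source and target are observed perfectly. Here we extend this result to two noisy, memoryless sensors. We maximize a noise-corrected transfer entropy jointly over lags and candidate sensors, and prove that every maximizer has the true lag. The source may have arbitrary memory and receive feedback, and the sensors need not be identifiable.

We assume stationarity, positive joint densities, and a coupling that acts through one source sample and separates its values. For a target with memory k, the scanned lags must be at least k for a continuous source and 2k for a finite one. Candidate sensors must be injective and related to the true ones by bounded operators. This covers all nonsingular misclassification matrices, as well as Laplace and shot noise of any strength. It covers Gaussian noise if the signals are bounded, or if one variance or the ratio of the variances is known.

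For finite alphabets with known nondegeneracy bounds we also obtain exact recovery from finite data. Examples show that separation cannot be omitted, that the bound k is sharp, and that the uncorrected peak can be wrong even for linear systems.

## Introduction

The travel time of a flood wave can be estimated by comparing two gauges along a river. If the gauges are unreliable, the comparison reflects the instruments as well as the water. Delay estimates in neural circuits, gene networks and the climate face the same difficulty. Spikes are missed or falsely detected, and field potentials carry amplifier noise. The error rates are rarely known, so one would like to measure a delay without first calibrating the instruments.

### Transfer Entropy, Observation Noise, and the Estimation of Delays

Let a source X act on a target Y with delay δ, and let $\mathbf Y_{t-1}=(Y_{t-1},\dots,Y_{t-k})$ be the past state of the target. Building on Schreiber [1], Wibral and colleagues [2] studied

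$$\mathrm{TE}_{\mathrm{SPO}}(u)=I(Y_t;X_{t-u}\mid \mathbf Y_{t-1}).\tag{1}$$

Their Theorem 1 states that u = δ maximizes this functional, also under feedback. The proof gives a non-strict inequality and requires perfect observations. For noisy observations they report simulations and announce one linear special case without proof.

Related work treats multivariate graphs [3], the difficulty posed by two delays [4], and the efficient estimation of lag profiles [5]. These methods describe the recorded variables, whose dependence structure can differ from that of the hidden ones. Noise can create spurious Granger causality [6], and displaced peaks of (1) have been found numerically for narrow-band signals [7]. Two general remedies are available:

- A known error mechanism can be inverted before the analysis [8]. This requires calibration.
- The whole hidden model can sometimes be identified from the recordings. The available theorems rest on Markov dynamics with generic or full-rank transitions [9–11], on rank or completeness conditions between hidden variables and instruments [12,13], or on additive noise and light tails [14].

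We show that recovering the delay requires neither calibration nor identification of the hidden model. We first define a functional and prove that its maximizers have the correct lag. We then treat finite data and give three test cases that mark the limits of delay reconstruction.

## Results

### A Transfer Entropy Functional for Unknown Sensors

A *state space* is a standard Borel space with a σ-finite reference measure. Densities, null sets and "almost every" (a.e.) refer to these measures and their products. The process (X,Y) is stationary. The source is either *continuous*, meaning that its reference measure has no atoms, or *finite*, with m ≥ 2 values and counting measure. The target space is arbitrary.

We scan a finite set U of positive lags that contains δ. Put L = max U + 2k and

$$\mathbf Z_t=(Y_{t-1},\dots,Y_{t-3k},\;X_t,\dots,X_{t-L}).$$

We call $(Y_t,\mathbf Z_t)$ the *window*.

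A *sensor* is a Markov kernel from a state space to a standard Borel space of readings that is injective as a linear map from $L^1$ to signed measures. The source is read by a sensor $N_0$ and the target by a sensor $M_0$. Given the hidden processes, all readings are drawn independently, each from its own sample. The true pair $\theta_0=(N_0,M_0)$ is unknown.

A candidate pair θ = (N,M) may have its own state spaces. It is *admissible* if the law of the recorded window is the image under θ of an a.e. positive probability density $p_\theta$. If the true source is finite, we also require the candidate source to be finite with at most m values. The density $p_\theta$ is unique by the following standard lemma, proved in Methods.

**Lemma 1.** *(a) Applying sensors to some or all variables of an integrable function is an injective operation. (b) A bounded operator A between $L^1$ spaces can be applied to one variable of an integrable function, and the result is integrable. If N = N′A, then applying A followed by N′ to that variable is the same as applying N.*

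Two pairs (N,M) and (N′,M′) are *comparable* if

$$N=N'A,\qquad M=M'B\tag{2}$$

for bounded linear operators A and B between the corresponding $L^1$ spaces, or if this holds with the pairs exchanged. The operators need not preserve positivity, so neither pair has to be a degraded version of the other.

For admissible θ we define the noise-corrected functional

$$\mathrm{TE}_{\mathrm{NC}}(\theta,u)=-I_\theta(Y_t;\mathbf Z_t\mid\mathbf Y_{t-1},X_{t-u}),\tag{3}$$

where information is computed under $p_\theta$. When the terms are finite, the chain rule gives

$$\mathrm{TE}_{\mathrm{NC}}(\theta,u)=I_\theta(Y_t;X_{t-u}\mid\mathbf Y_{t-1})-I_\theta(Y_t;\mathbf Z_t\mid\mathbf Y_{t-1}).\tag{4}$$

The first term is (1) for the corrected law. The second does not depend on u, and it puts different candidates on a common scale.

### A Theorem on the Identifiability of the Delay from Noisy Observations

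We make four assumptions.

- **(A1) Single delay.** The conditional law of $Y_t$ given $\mathbf Z_t$ has the form $K(\cdot\mid\mathbf Y_{t-1},X_{t-\delta})$.
- **(A2) Positivity.** The hidden window has an a.e. positive density.
- **(A3) Separation.** There is a set $W_0$ of target states, of positive measure, such that $K(\cdot\mid w,x)\ne K(\cdot\mid w,\bar x)$ for a.e. $(w,x,\bar x)$ with $w\in W_0$ and $x\neq\bar x$.
- **(A4) Range of lags.** We have min U ≥ k for a continuous source, and min U ≥ 2k for a finite source.

Assumption (A1) is the conditional independence underlying [2]. It does not restrict how the source depends on its own past or on the past of the target.

For a binary source, (A3) only says that the coupling is not zero. For a continuous source, (A3) allows couplings that are not one-to-one. It holds for $Y_t=f(\mathbf Y_{t-1})+\varphi(X_{t-\delta})+e_t$ with independent innovations whenever the level sets of φ are null. This includes the quadratic autoregressive coupling simulated in [2].

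**Theorem 1.** *Assume (A1)–(A4). Let Θ be any set of admissible sensor pairs that contains $\theta_0$ and whose members are comparable with $\theta_0$. Then $\mathrm{TE}_{\mathrm{NC}}$ attains its maximum over Θ × U, which is zero, at $(\theta_0,\delta)$, and*

$$\mathrm{TE}_{\mathrm{NC}}(\theta,u)<0\qquad\text{for all }\theta\in\Theta\text{ and all }u\in U\setminus\{\delta\}.$$

*Hence every maximizer has u = δ.*

Comparability can be guaranteed without knowing $\theta_0$. The following cases are verified in Methods.

**Corollary.** *Under (A1)–(A4), Theorem 1 applies to the admissible members of each family below, provided the family contains $\theta_0$.*

1. *On finite alphabets: all pairs of nonsingular square stochastic matrices.*
2. *On the real line: additive Laplace noise with two arbitrary positive scales.*
3. *On the real line: all pairs of sensors that are invertible operators on $L^1$. These include additive compound Poisson noise of any rate and jump law. They also include replacement of the true value by a draw from an arbitrary state-dependent density, with a state-dependent probability whose supremum is below 1/2.*
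4. *On the real line: additive centered Gaussian noise, where one variance (possibly zero) or the ratio of the variances is fixed.*
5. *If X and Y are real and bounded: additive centered Gaussian noise with two arbitrary variances, on state spaces that are Borel subsets of the line.*

*In cases 2–5 the reference measure is Lebesgue measure.*

### Proof of Theorem 1

**Outline.** The functional (3) is never positive, and it vanishes at $(\theta_0,\delta)$ by (A1). Suppose that it also vanishes at some (θ,u) with u ≠ δ. The recordings then have two explanations that satisfy (A1) and (A2) with different lags.

We construct a signed density in which some samples belong to one explanation and the rest to the other. It inherits a factorization from each. Together, the factorizations confine one source sample to a level set of the coupling, and we show that this is impossible.

**Two factorizations.** Call the two lags a < b. We label the densities, kernels and sensors of the two explanations by a and b; either may be the true one. Consider the following 5k+3 distinct samples:

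$$y=Y_t,\qquad w=\mathbf Y_{t-1},\qquad x=X_{t-a},\qquad z=X_{t-b},$$

$$r=(\xi,w'),\qquad \xi=(X_{t-b-1},\dots,X_{t-b-k}),\qquad w'=\mathbf Y_{t-k-1},$$

$$h=(X_{t-b-k-1},\dots,X_{t-b-2k},\ \mathbf Y_{t-2k-1}).$$

From now on $p_a$ and $p_b$ denote the densities of this list, and marginals are indicated by their arguments. The shorter lag gives

$$p_a=K_a(y\mid w,x)\,p_a(w,x,z,r,h).\tag{5}$$

For the longer lag, take 0 ≤ j ≤ min(a,2k) and delete the j latest target samples from the list. Moving the remaining samples forward by j steps keeps them inside the window, because j ≤ a. The recordings are stationary, so by Lemma 1(a) this move does not change their density under explanation b. Hence $Y_{t-j}$ depends on the other remaining samples only through $(\mathbf Y_{t-j-1},X_{t-b-j})$.

Using j = 0,…,k, we obtain

$$p_b=K_b(y\mid w,z)\,v(w\mid r)\,g(x\mid z,r,h)\,p_b(z,r,h),\tag{6}$$

with a.e. positive conditional densities v and g. For a finite source, (A4) also permits j = k+1,…,2k. This gives $p_b(x,z,r,h)=p_b(w'\mid h)\,p_b(x,z,\xi,h)$, so g does not depend on w′.

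The next lemma therefore gives a contradiction. It concerns only the listed variables.

**Lemma 2.** *Let $p_a$ and $p_b$ be a.e. positive probability densities that satisfy (5) and (6) and have the same image P under comparable sensor pairs $\theta_a$ and $\theta_b$. Fix $i\in\{a,b\}$ and suppose that one of the following holds:*

- *The source of explanation i is continuous.*
- *It has m ≥ 2 values, the other source has at most m values, and g does not depend on w′.*

*Then $K_i$ violates (A3).*

To prove the lemma, suppose that $K_i$ satisfies (A3). Fubini's theorem then yields:

> (∗) Let G be a measurable set of source values and let $W_1\subset W_0$ have positive measure. If any two points of G give the same law $K_i(\cdot\mid w,\cdot)$ for a.e. $w\in W_1$, then G is null in the continuous case and has at most one point in the finite case.

Indeed, G × G must be null off the diagonal, and in the continuous case the diagonal is null too.

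**A mixed density.** Call f = (y,w,x) the *front* variables and β = (z,r,h) the *back* variables. There is an integrable function q(f,β), possibly signed, that is mapped to P by applying $\theta_a$ to the front and $\theta_b$ to the back.

To construct it, use Lemma 1(b). If $N_b=N_aA$ and $M_b=M_aB$, apply A and B to the front variables of $p_b$. If instead $N_a=N_bA$ and $M_a=M_bB$, apply them to the back variables of $p_a$.

For any measurable set D of back readings,

$$\int q(f,\beta)\,\theta_b(\beta,D)\,d\beta=\int p_a(f,\beta)\,\theta_a(\beta,D)\,d\beta\quad\text{for a.e. }f,$$

because $\theta_a$ maps both sides to P(· × D). By (5), the right side equals $K_a$ times its own integral over y. So applying $\theta_b$ to the back variables annihilates the integrable function $q-K_a\int q\,dy$. Lemma 1(a) gives

$$q=K_a(y\mid w,x)\int q\,dy.\tag{7}$$

Now exchange the roles of front and back, and let D run through a countable generating algebra of sets of front readings. For a.e. β we obtain $\theta_a\,q(\cdot,\beta)=\theta_b\,p_b(\cdot,\beta)$. By (6), the right side is $p_b(\beta)$ times the product of the probability measures $N_bg$ and $\theta_b(K_bv)$.

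Let μ and ℓ be the x-marginal and the (y,w)-marginal of $q(\cdot,\beta)/p_b(\beta)$. Sensors commute with marginalization, so

$$N_a\mu=N_bg,\qquad \theta_a\ell=\theta_b(K_bv).\tag{8}$$

In particular, μ and ℓ have integral one. Their product has the same image as $q(\cdot,\beta)/p_b(\beta)$, so injectivity gives

$$q=p_b(\beta)\,\mu(x\mid\beta)\,\ell(y,w\mid z,r).\tag{9}$$

Here ℓ depends on β only through (z,r), because its image in (8) does. For the same reason, $\bar\ell(w\mid r)=\int\ell\,dy$ depends on β only through r. In the finite case, μ likewise does not depend on w′.

**Confinement to a level set.** Substituting (9) into (7) yields

$$\mu(x\mid\beta)\,\big[\ell(y,w\mid z,r)-K_a(y\mid w,x)\,\bar\ell(w\mid r)\big]=0\quad\text{a.e.}$$

Hence, for a.e. β, the function $\mu(\cdot\mid\beta)$ vanishes a.e. outside

$$S(z,r)=\big\{x:\ \ell(y,w\mid z,r)=K_a(y\mid w,x)\,\bar\ell(w\mid r)\text{ for a.e. }(y,w)\big\}.\tag{10}$$

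Since μ has integral one, S(z,r) has positive measure for a.e. (z,r).

**Use of separation.** We show that this is impossible in the continuous case, and that in the finite case it implies:

> (∗∗) On a set E of pairs (z,r), the set S(z,r) is a single point σ(z,r). Every source value of explanation a is taken by σ on a subset of E of positive measure.

*Case i = a.* Let E consist of the pairs (z,r) for which $\bar\ell(\cdot\mid r)$ is not a.e. zero on $W_0$. The front marginals of q and $p_a$ have the same image, so they agree. Thus, for a.e. (w,x) with $w\in W_0$,

$$0<p_a(w,x)=\int_{(z,r)\in E}p_b(\beta)\,\mu(x\mid\beta)\,\bar\ell(w\mid r)\,d\beta.\tag{11}$$

So E has positive measure. For (z,r) in E, apply (∗) with G = S(z,r) and $W_1=\{w\in W_0:\bar\ell(w\mid r)\ne0\}$.

In the continuous case S(z,r) is null, a contradiction. In the finite case it is a single point, after removal of a null set from E. By (11), every x is this point on a set of positive measure. This proves (∗∗).

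*Case i = b.* Fix r outside a null set, and discard a null set of values of z. If S(z,r) and $S(\bar z,r)$ share a point, then (10) gives $\ell(\cdot\mid z,r)=\ell(\cdot\mid\bar z,r)$, so the two sets coincide. Moreover, (8), the injectivity of $\theta_b$ and v > 0 then give

$$K_b(\cdot\mid w,z)=K_b(\cdot\mid w,\bar z)\quad\text{for a.e. }w.$$

A σ-finite space contains at most countably many disjoint sets of positive measure. Grouping the values z by their set S(z,r) therefore gives countably many classes. They are measurable, being level sets of $z\mapsto\ell(\cdot\mid z,r)$, and (∗) applies to each.

In the continuous case all classes are null, a contradiction. In the finite case each class is a single point. The m sets S(z,r) are then disjoint nonempty subsets of a set with at most m elements. They must be singletons that exhaust it. This proves (∗∗), with E of full measure.

**Finite sources.** For a.e. (z,r) in E and a.e. h, the function $\mu(\cdot\mid\beta)$ is the unit mass at σ(z,r). By (∗∗) and (8), each source value s of explanation a therefore satisfies

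$$N_a(s,\cdot)=N_b\,g_s$$

for some strictly positive probability vector $g_s$. It follows that

$$q(x,z,\xi)=\sum_{s_0,\dots,s_k}p_a\big(x,\,z=s_0,\,\xi=(s_1,\dots,s_k)\big)\;g_{s_0}(z)\prod_{j=1}^k g_{s_j}(\xi_j)>0.\tag{12}$$

The equality holds because both sides have the same image when $N_a$ is applied to x and $N_b$ to (z,ξ).

On the other hand, μ does not depend on w′, so (9) gives

$$q(x,z,\xi)=\int p_b(z,\xi,h)\,\mu(x\mid z,\xi,h)\,dh.$$

By Fubini's theorem, there is a point (z,ξ,w′) of E such that $\mu(\cdot\mid z,\xi,h)$ is the unit mass at σ(z,ξ,w′) for a.e. h. At this (z,ξ), the marginal q(x,z,ξ) vanishes for all but one x. Explanation a has m ≥ 2 source values in both cases above, so this contradicts (12). Lemma 2 and Theorem 1 follow. ∎

**Remarks.** (a) The maximizing sensors need not be unique. Suppose that the source consists of independent fair bits, and that the coupling and both sensors are symmetric bit flips. The recordings determine only the product of three correlation coefficients, but they still determine δ.

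(b) Assumption (A4) concerns the length of the feedback loop. If (A1) and (A2) hold for the advanced source $X^*_t=X_{t+j}$ and the lags U + j, then applying the theorem to $X^*$ relaxes (A4) by j. For (A1) this is the case when the target needs more than j steps to affect the source. For unidirectional coupling with positive finite-dimensional densities, (A4) thus imposes no restriction.

### Estimating the Delay from Finite Data

Let source and target have m and n values, and let the sensors be square stochastic matrices. A *frame* consists of $Y_t,\dots,Y_{t-3k}$ and any 2k+2 distinct source samples of the window. Its size does not grow with the delay.

Let $\hat P_F$ be the empirical distribution of the recorded frame F, and fix ε > 0. Call θ *feasible* if both determinants have modulus at least ε and all entries of every $\theta^{-1}\hat P_F$ are at least ε/2. Choose a feasible $\hat\theta$ and a lag $\hat\delta\in U$ that minimize

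$$J(\theta,u)=\max_{F\ni X_{t-u}} I_{\theta^{-1}\hat P_F}\big(Y_t;\,F\setminus\{Y_t\}\mid\mathbf Y_{t-1},X_{t-u}\big).\tag{13}$$

**Theorem 2.** *Assume (A1), min U ≥ 2k, and the following bounds:*

- *Every configuration of every hidden frame has probability at least ε.*
- *$|\det N_0|\ge\varepsilon$ and $|\det M_0|\ge\varepsilon$.*
- *For some w, $\|K(\cdot\mid w,x)-K(\cdot\mid w,\bar x)\|_1\ge\varepsilon$ whenever $x\ne\bar x$.*

*There is an η > 0, depending only on m, n, k and ε, such that $\hat\delta=\delta$ whenever all empirical frame probabilities are within η of their true values.*

*In particular, for one ergodic recording, almost surely $\hat\delta=\delta$ once the recording is long enough. For T independent trials that each supply one window,*

$$\Pr(\hat\delta\ne\delta)\le 2\,n^{3k+1}\big(m(L+1)\big)^{2k+2}e^{-2T\eta^2}.\tag{14}$$

The proof is in Methods. For fixed m, n, k and ε, the required number of trials grows only logarithmically with the range of the scan.

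### Inability of the Uncorrected Functional to Reconstruct the Delay

In test case (I), a first-order Gaussian autoregression drives another linearly and unidirectionally. Only the target is noisy. For all sufficiently strong white Gaussian noise, the recordings satisfy

$$\mathrm{TE}_{\mathrm{SPO}}(\delta+1)>\mathrm{TE}_{\mathrm{SPO}}(\delta).$$

This holds for the scalar source state and any fixed target embedding. The linear special case announced in [2] therefore needs further hypotheses. Theorem 1, with k = 1 and family 4, recovers δ in this system at every noise level.

### Limits That Apply to Every Method

In test case (II), two finite systems satisfy (A1), (A2) and (A4), and have nonzero coupling and nonsingular sensors. Their delays differ, but their recordings are identical. The sensor error can be arbitrarily small. Hence (A3) cannot be weakened to nonzero coupling.

In test case (III), for every k ≥ 2, two continuous systems satisfy (A1)–(A3) and have comparable sensors. Their delays are k and k−1, and again their recordings are identical. Hence the bound min U ≥ k cannot be lowered.

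## Discussion

### Comparison to the Noise-Free Theorem

If Θ contains only the perfect sensors, equation (4) is TE_SPO minus a constant. The fact that δ is a maximizer is then the theorem of Wibral and colleagues, and it uses only (A1). Under (A2)–(A4), Theorem 1 makes the maximum strict and extends it to unknown noise on both signals.

Locating lags through a vanishing conditional mutual information is established practice [3]. What is proved here is that no admissible, comparable noise correction can make this information vanish at a wrong lag.

### Relation to the Identification of Hidden Models

The correction $\theta^{-1}$ is the matrix adjustment discussed by Pearl [8]. Searching through admissible corrections for one that restores an exact relation is the idea behind the Frisch scheme for linear systems [15].

The closest antecedents of our proof are the eigendecomposition arguments of Hu [12] and of Hu and Schennach [13]. Assumption (A3) resembles their condition of distinct eigenvalues, and equation (10) plays the part of an eigenvector equation. Their arguments also need an injective operator between the hidden variable and an instrument. Here only the sensors are assumed injective. The additional information comes from the order of time and from reading all samples of a signal with the same sensor.

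Unlike the hidden Markov results [9–11], Theorem 1 assumes no Markov property of the source and no rank or genericity condition on the dynamics.

Gassiat, Le Corff and Lehéricy [14] identify a signal law up to translation under unknown additive noise with independent components. They require tails lighter than Gaussian and a dependence condition. Their result allows more additive noise laws than ours, and it overlaps with family 5. Ours has no general tail condition and also allows noise that is not additive.

### Cases That Remain Open

Theorem 1 does not cover Gaussian noise with two unrelated unknown variances on unbounded signals, since such pairs need not be comparable. It also excludes deterministic dynamics, temporally correlated noise, and couplings through several source samples. For finite sources we have not determined whether 2k can be lowered to k.

For continuous signals the result concerns exact distributions and gives no gap that is uniform over Θ. The constant η in Theorem 2 comes from compactness and is not explicit.

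### Conclusion

Under (A1)–(A4), the noisy recordings determine a single interaction delay within any comparable family of sensors. The delay is found by maximizing a corrected transfer entropy over sensors and lags together, even when the sensors themselves remain undetermined.

## Methods

### Proof of Lemma 1

(a) The identity is a sensor, so it suffices to treat a product of two sensors and use induction. Suppose that $N_1\otimes N_2$ annihilates $\phi(s_1,s_2)$. For each measurable D, the sensor $N_1$ annihilates $\int\phi(s_1,s_2)N_2(s_2,D)\,ds_2$, so this function vanishes for a.e. $s_1$. Let D run through a countable generating algebra. Then $N_2$ annihilates $\phi(s_1,\cdot)$ for a.e. $s_1$, and so φ = 0.

(b) Use the identification $L^1(\lambda\otimes\kappa)=L^1(\kappa;L^1(\lambda))$ and apply A to each slice. The identity N = N′A holds slice by slice. ∎

### Proof of the Corollary

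All the listed sensors are injective, either by invertibility or because the noise has a nowhere vanishing characteristic function.

In families 1 and 3, take $A=N'^{-1}N$ and $B=M'^{-1}M$. Compound Poisson noise acts as $e^{\lambda(Q-I)}$, where Q is convolution with the jump law, and its inverse is $e^{-\lambda(Q-I)}$. A replacement sensor satisfies $\|N-I\|<1$ and is therefore invertible.

In family 2, the sensor $N_s$ with scale s has Fourier multiplier $(1+s^2\omega^2)^{-1}$. Hence $N_s=N_{s'}\big(cI+(1-c)N_s\big)$ with $c=s'^2/s^2$.

In family 4, any two variance pairs are ordered coordinatewise. The operators A and B add the missing Gaussian noise.

In family 5, an admissible variance cannot exceed the true one. Otherwise, cancelling characteristic functions would represent a bounded variable as a sum with an independent, nondegenerate Gaussian term. If the variance is smaller, the candidate marginal is everywhere positive. Its state space is then the line up to a null set, and the required operator is a Gaussian convolution. If the variances are equal, the marginals agree. By positivity the state spaces then agree up to null sets, and the operator is the identity. In all these cases the true pair factors through the candidate as in (2). ∎

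### Proof of Theorem 2

Suppose that no such η exists. Then there is a sequence of systems, lag sets and empirical distributions, with fixed m, n, k and ε, whose errors tend to zero and for which the estimator fails.

Inverses of stochastic matrices with determinant of modulus at least ε are uniformly bounded. Thus $\theta_0$ is eventually feasible, and a minimizer exists by compactness. So we may assume $\hat\delta\ne\delta$ throughout. Conditional mutual information is uniformly continuous on a finite simplex. Hence $J(\theta_0,\delta)\to0$, and therefore $J(\hat\theta,\hat\delta)\to0$.

Let $P_F$ be the exact recorded frame laws. The vectors $\hat\theta^{-1}P_F$ differ from $\hat\theta^{-1}\hat P_F$ by amounts that tend to zero uniformly in F. Eventually they are probability vectors with entries at least ε/4, and their information terms in (13) at lag $\hat\delta$ tend to zero uniformly. They are also consistent under marginalization and time shifts.

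Form the list (y,w,x,z,r,h) for the lags δ and $\hat\delta$. This list is a frame. Each shifted sublist used to derive (6), for 0 ≤ j ≤ 2k, lies in a frame containing $X_{t-b}$. So every conditional independence used in that derivation, and the one in (5), holds up to a conditional mutual information that tends to zero.

Pass to a subsequence on which the sign of $\hat\delta-\delta$ and the separating state w are constant, and on which the four matrices and the two laws of the list converge. The limiting laws are positive and have the same image under nonsingular sensors. They satisfy (5) and (6), with g independent of w′. The limiting true kernel satisfies (A3), which contradicts Lemma 2.

An ergodic process read by memoryless sensors remains ergodic, so the almost sure statement follows from the ergodic theorem. There are at most $(L+1)^{2k+2}$ frames, each with $n^{3k+1}m^{2k+2}$ configurations. Hoeffding's inequality and a union bound give (14). ∎

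### Test Cases

Below, e, e′ and e″ are mutually independent i.i.d. sequences. They are standard Gaussian in cases (I) and (III).

**(I) Linear coupling with a noisy target.** Let X be a Gaussian first-order autoregression with coefficient 0.9 and unit variance, independent of e and e′. Put

$$Y_t=0.9\,Y_{t-1}+X_{t-\delta}+e_t,\qquad \tilde Y_t=Y_t+s\,e'_t,$$

and let $c_u=\operatorname{Cov}(Y_t,X_{t-u})$.

As s → ∞, the inverse covariance matrix of $\tilde{\mathbf Y}_{t-1}$ is $O(s^{-2})$. Given this vector, $\tilde Y_t$ and $X_{t-u}$ therefore have covariance $c_u+O(s^{-2})$ and variances $s^2+O(1)$ and $1+O(s^{-2})$. In terms of their partial correlation ρ, the transfer entropy in nats is $-\tfrac12\log(1-\rho^2)$. Hence $2s^2\,\mathrm{TE}_{\mathrm{SPO}}(u)\to c_u^2$. Finally,

$$c_\delta=\sum_{j\ge0}0.81^j=\frac{100}{19},\qquad c_{\delta+1}=0.9\,c_\delta+0.9=\frac{107.1}{19}>c_\delta .$$

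The displacement of cross-correlation peaks by autocorrelation is known [16]. Strong noise makes TE_SPO inherit it.

**(II) A coupling that does not separate.** We adapt the two-bit source of test case (Ia) in [2]. Take k = 1 and d ≥ 2. Let $V_t$ be independent fair bits. Let e, e′ and e″ be independent of V and Bernoulli with any parameter in (0,1/2). With addition modulo 2, the recordings are

$$\tilde X_t=(V_t+e_t,\ V_{t-1}+e'_t),\qquad \tilde Y_t=Y_t=V_{t-d-1}+e''_t .$$

They have two explanations:

- The source is $X_t=(V_t,\ V_{t-1}+e'_t)$, its sensor randomly flips the first bit, and the delay is d+1.
- The source is $X_t=(V_t+e_t,\ V_{t-1})$, its sensor randomly flips the second bit, and the delay is d.

Both source sensors are nonsingular. Assumption (A1) holds in both systems because $e''_t$ is independent of $\mathbf Z_t$. Assumption (A2) holds because each bit of a window is either a distinct $V_j$ or carries its own independent error. Only (A3) fails, since each coupling ignores one source bit.

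**(III) A short feedback loop.** Let k ≥ 2 and c = 0.1, and set

$$Y_t=3c\,Y_{t-k}+c^2X_{t-k}+e_t,\qquad X_{t+1}=2Y_t-e_t+c\,X_t-e'_{t+1}.$$

A causal stationary solution exists, because the nonnegative coefficient matrix with rows (3c, c²) and (2, c) has spectral radius $(2+\sqrt3)c<1$. This system has delay k. We record X exactly and the target as $\tilde Y_t=Y_t+e''_t$.

Put s = t−k and $R=e_s+e'_{s+1}-e''_s$. Substitution gives

$$\tilde Y_t=c\,\tilde Y_{t-k}+c\,X_{t-(k-1)}+\big(e_t+e''_t+cR\big).\tag{15}$$

The variable R is uncorrelated with $X_j$ for j ≤ s, and with $Y_j$ and $\tilde Y_j$ for j < s. Furthermore,

$$\operatorname{Cov}(R,\tilde Y_s)=1-1=0,\qquad\operatorname{Cov}(R,X_{s+1})=2-1-1=0.$$

For s < j < t, the recursions show successively that R is uncorrelated with $Y_j$, $\tilde Y_j$ and $X_{j+1}$. All variables are jointly Gaussian, so the bracket in (15) is independent of $(X_j)_{j\le t}$ and $(\tilde Y_j)_{j<t}$ together.

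Thus $(X,\tilde Y)$ is itself a perfectly observed system that satisfies (A1) with delay k−1. Both systems satisfy (A2), since each sample contains a fresh Gaussian innovation. Both satisfy (A3), since their couplings are linear and nonzero. Their sensor pairs belong to family 4.
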